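# Counting the Solutions of Catalan Expressions: Absolute Continuity of the Paris–Vencovská–Wilmers Measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** A uniform and/or expression of size $n$ on $k_n\to\infty$ variables is known to be satisfiable with probability tending to 1. We study how many solutions it has. Whatever the speed of $k_n$, its proportion of satisfying assignments converges in law to the measure introduced by Paris, Vencovská and Wilmers in 1994. This is a self-similar measure with overlaps, whose density is infinite on a dense set. We prove that it is absolutely continuous. More generally, when the binary connectives are drawn independently from any fixed distribution, the limit law is either absolutely continuous or purely atomic, and we determine which case occurs. For equiprobable and/or connectives, we find the asymptotics of the law at 0, and we show that its density lies in $L^p$ for some $p>1$ but is square-integrable on no subinterval of $[0,1]$.

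## 1 Introduction

The study of a random satisfiability problem usually proceeds in two stages. One first asks whether solutions exist, and then how many there are; see [1] for the case of 2-SAT. This paper deals with the second question for expressions on which no normal form is imposed.

In the *Catalan model*, an expression is a uniform binary plane tree labelled by connectives and literals. Lefmann and Savický [16], Chauvin et al. [4] and Kozik [15] related the probability of a Boolean function in this model to its complexity. Broutin and Mailler [3] later obtained such relations from local limits of trees.

Genitrini and Mailler [9, 10] brought the model into the setting of satisfiability by letting the number $k_n$ of variables grow with the size $n$. They found no phase transition: a random and/or expression is satisfiable with probability tending to 1, at any speed of $k_n$. They also expected other logical systems, such as implication, to behave in the same way. Their estimates concern fixed functions, or fixed classes of functions, each of which has vanishing probability. They therefore do not give the number of solutions of a typical expression.

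That number was studied at the very beginning of the subject. Paris, Vencovská and Wilmers [17] defined a measure on $[0,1]$ as the limit law of the proportion of solutions of a large random expression, and proposed it as a natural prior for uncertain reasoning (see also [18]). They showed that it is very irregular: its density is infinite at every point of a dense set. To our knowledge, it has remained unknown whether this measure is singular or absolutely continuous.

The difficulty is that the measure is self-similar for countably many overlapping affine maps with dyadic coefficients. The coefficients have a purely atomic law, so there is no smoothness to inherit from them. Overlaps do not guarantee a density either, as Erdős showed for Bernoulli convolutions [5]. Explicit absolutely continuous examples with overlaps are hard to obtain. The criteria of Varjú [19], Kittle [13], and Kittle and Kogler [14] concern finitely many maps and rely on arithmetic separation.

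We prove that the measure is absolutely continuous, and we settle the same question for every distribution on binary connectives. For and/or expressions we also determine the limiting probability of having few solutions.

The proof uses no separation property. It rests on the criticality of Catalan trees: at most scales, some subtree off the main branch is tall enough to contribute an independent summand. The strategy of measuring irregularity scale by scale, and of reducing it by convolution until it is summable, comes from [19, 13, 14]. The decompositions of trees that we use are those of Kesten [11] and Geiger [8].

Section 2 defines the models and the limit law, and Section 3 states the three main theorems. Section 4 establishes the key inequality, and Section 5 proves the theorems. The more standard proofs are in the appendices.

## 2 Probability distributions on proportions of solutions

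### 2.1 Contextual definitions

A **connective** is a map $b:\{0,1\}^2\to\{0,1\}$. We extend it to $[0,1]^2$: $b(x,y)$ is the probability that the output is 1 when the inputs are independent bits of means $x$ and $y$.

A connective is of **and-type** if
$$b(x,y)=\sigma_0\big(\sigma_1(x)\,\sigma_2(y)\big),\tag{1}$$
where each $\sigma_i$ is $x\mapsto x$ or $x\mapsto 1-x$. There are eight of these: $\land$, $\lor$, the two implications, and the negations of these four. The other eight connectives are called **linear**. They are the constants, the projections and their negations, xor and $\leftrightarrow$.

**Definition 1.** A **logical system** is a probability distribution $\lambda$ on the sixteen connectives. It is **regular** if it charges only and-type connectives and is neither $\delta_\land$ nor $\delta_\lor$. The **and/or system** is $\frac12(\delta_\land+\delta_\lor)$.

For instance, implication alone, nand alone, and any proper mixture of $\land$ and $\lor$ are regular.

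### 2.2 Random expressions

Fix a system $\lambda$ and a sequence of positive integers $k_n\to\infty$. Take a uniform binary plane tree with $n$ leaves, and label its internal nodes independently according to $\lambda$. Independently of this, label its leaves in one of two ways.

- **Model (G).** The leaves receive independent uniform literals from $\{x_1,\bar x_1,\dots,x_{k_n},\bar x_{k_n}\}$.
- **Model (E).** Consider the labellings by literals that use at most $k_n$ variables, up to renaming variables and exchanging variables with their negations. One class is chosen uniformly.

For the and/or system, (E) is the model of [9], and (G) is its companion in [10]. In both models, $X_n\in[0,1]$ denotes the **proportion of assignments that satisfy the expression**.

### 2.3 Limit distribution

Let $T$ be the critical binary Galton–Watson tree. It is a leaf with probability $\frac12$. Otherwise it consists of a connective of law $\lambda$ and two independent copies of $T$. This tree is almost surely finite. Give every leaf the value $\frac12$ and evaluate the connectives. We call the resulting number $A$ the **value** of $T$.

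**Definition 2.** A **step** consists of three independent objects: a connective $b$ of law $\lambda$, a uniform side (left or right), and a **side tree** $T$ with value $A$. Its map is $\phi(x)=b(A,x)$ if the side is left, and $\phi(x)=b(x,A)$ if the side is right. We put $\xi=-\ln|\phi'|\in[0,\infty]$.

The map $\phi$ is affine and sends $[0,1]$ into itself. By considering side trees reduced to a leaf, one sees that $\mathbb P(\xi>0)>0$. So for independent steps, the nested intervals $\phi_1\circ\dots\circ\phi_j([0,1])$ almost surely shrink to a point $X$. We denote the law of $X$ by $\mu$. We have
$$X=\phi_1(X'),\tag{2}$$
where $X'$ has law $\mu$ and is independent of the first step.

**Proposition 1.** *For every logical system and every sequence $k_n\to\infty$, in both models, $X_n$ converges in distribution to $X$.*

The proof is a local limit argument in the spirit of [3], given in Appendix B. For the and/or system, $\mu$ is the measure of [17].

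## 3 Results

The main result determines the nature of $\mu$ for every system.

**Theorem 1.** *Let $\lambda$ be a logical system.*

*(i) If $\lambda$ is regular, then $\mu$ is absolutely continuous. For every $\beta<1$, its density $g$ satisfies*
$$\int_{\mathbb R}|g(x+s)-g(x)|\,dx=O\big((\ln 1/s)^{-\beta}\big)\qquad(s\to0^+).$$

*(ii) If $\lambda$ is not regular, then $\mu$ is carried by the dyadic rationals.*

Thus $\mu$ never has a singular continuous part. For a regular system, Proposition 1 gives $\mathbb P(X_n\in I)\to\int_I g$ for every interval $I$. Taking $I=\{0\}$ yields the satisfiability theorem of [9] for all regular systems.

The next two theorems concern the and/or system. Here $A$ and $1-A$ have the same law, by De Morgan's rules. Hence the moments $m_j=\mathbb E A^j\in[0,1]$ are determined by
$$m_j=2^{-j-1}+\frac14m_j^2+\frac14\sum_{i=0}^j(-1)^i\binom ji m_i^2 .\tag{3}$$

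**Theorem 2.** *For the and/or system, the equation*
$$2^{\alpha+1}+\sum_{j\ge0}\binom{\alpha+j-1}{j}m_j^2=4\tag{4}$$
*has a unique positive root $\alpha$, and $\alpha<\frac12$. There is a constant $C_0>0$, given in (9), such that*
$$\mu([0,\varepsilon])\sim C_0\,\frac{\varepsilon^{\alpha}}{\sqrt{\ln(1/\varepsilon)}}\qquad(\varepsilon\to0^+).$$

This measures the cost of solving a Catalan and/or expression by guessing. As $n\to\infty$, the probability that $r$ independent uniform assignments all fail tends to $\mathbb E(1-X)^r$. By Karamata's theorem [6, XIII.5], applied to $-\ln(1-X)$, this limit is equivalent to $C_0\Gamma(1+\alpha)\,r^{-\alpha}(\ln r)^{-1/2}$ as $r\to\infty$.

**Theorem 3.** *For the and/or system, $g$ is positive almost everywhere on $[0,1]$, and $g\in L^p$ for some $p>1$. If $p>1/(1-\alpha)$, in particular if $p=2$, then $\int_I g^p=\infty$ for every interval $I\subset[0,1]$ of positive length.*

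## 4 Technical key points

Throughout this section, $\lambda$ is regular. Then $0<A<1$, and (1) shows that $e^{-\xi}$ equals $A$ or $1-A$. In particular $0<\xi<\infty$. The letters $c,C$ denote positive constants that may change from line to line.

### 4.1 Steps and tall trees

**Lemma 1.** *The measure $\mu$ has no atom. Moreover, $\mathbb E[A^{-c}+(1-A)^{-c}]<\infty$ for some $c>0$.*

So $\xi$ has an exponential moment. We write $\chi=\mathbb E\xi\in(0,\infty)$.

Let $H(T)$ be the height of $T$, a leaf having height 0, and let $q_t=\mathbb P(H(T)\ge t)$. Let $A_t$ have the law of $A$ conditioned on $H(T)\ge t$. Finally, let $\psi_s$ be the map of a step conditioned to avoid the event "the side is left and the side tree has height at least $s$". The conditioning event has probability $1-q_s/2\ge\frac12$.

**Lemma 2.**

*(i) $q_t\sim 2/t$.*

*(ii) One may realise $A_{s+1}=\psi_s(A_s)$ for all $s\ge0$, with $A_0,\psi_0,\psi_1,\dots$ independent.*

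*(iii) $A_t$ converges in distribution to $X$.*

*For $0\le j\le t$, let $S_j=-\ln|(\psi_{t-1}\circ\dots\circ\psi_{t-j})'|$.*

*(iv) For each $\varepsilon>0$, there are $c,s_0>0$ such that $\mathbb P(|S_j-j\chi|>\varepsilon j)\le2e^{-cj}$ whenever $t-j\ge s_0$. The same bound holds for $\xi_1+\dots+\xi_j$.*

*(v) There is a function $\omega$, with $\omega(w)\to0$ as $w\to\infty$, that has the following property. For all $t$ and all $\ell,w>0$, the probability that $(S_j)$ enters $[\ell,\infty)$ with a first value larger than $\ell+w$ is at most $\omega(w)$.*

Both lemmas are proved in Appendix A.

### 4.2 Oscillation at a given scale

For $h\in\mathbb R$, let $\mathcal B_h$ be the space of bounded continuous functions $F:\mathbb R\to\mathbb R$ whose Fourier transform, as a tempered distribution, is supported in $\{\nu:e^h\le|\nu|\le e^{h+2}\}$. Here $e^{i\nu x}$ has frequency $\nu$. This space is invariant under translations and contains no nonzero constant.

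We use two classical facts (see [2]). Every $F\in\mathcal B_h$ is real-analytic, and it satisfies Bernstein's inequality
$$\|F'\|_\infty\le e^{h+2}\|F\|_\infty.$$

**Definition 3.** The **oscillation** of a bounded random variable $Y$ at scale $e^{-h}$ is
$$D(Y,h)=\sup\{|\mathbb EF(Y)|:F\in\mathcal B_h,\ \|F\|_\infty\le1\}\in[0,1].$$
We write $D(h)=D(X,h)$.

This quantity plays the role of the *detail* of [13].

**Lemma 3.** *Let $Y,Z$ be bounded random variables and let $a,u\in\mathbb R$.*

*(i) $D(a\pm e^{-u}Y,h)=D(Y,h-u)$.*

*(ii) If $Y$ and $Z$ are independent, then $D(Y+Z,h)\le D(Y,h)D(Z,h)$.*

*(iii) Under any coupling, $|D(Y,h)-D(Z,h)|\le e^{h+2}\,\mathbb E|Y-Z|$.*

*(iv) The function $h\mapsto D(h)$ is continuous, and $D(h)<1$ for every $h$.*

*Proof.* The map $F\mapsto F(a\pm e^{-u}\,\cdot)$ is an isometry from $\mathcal B_h$ onto $\mathcal B_{h-u}$, which gives (i). If $F\in\mathcal B_h$ has norm at most 1, then $y\mapsto\mathbb EF(y+Z)$ lies in $\mathcal B_h$ and has norm at most $D(Z,h)$. This gives (ii). Bernstein's inequality gives (iii). Continuity follows from (iii), since $D(h)=D(e^hX,0)$.

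Suppose that $D(h)=1$. Choose $F_i$ in the unit ball of $\mathcal B_h$ with $\mathbb EF_i(X)\to1$. By Bernstein's inequality and the Arzelà–Ascoli theorem, a subsequence converges locally uniformly. Its limit $F$ lies in the same ball, and $\mathbb EF(X)=1$. Thus $F=1$ on the support of $\mu$, which is bounded and, by Lemma 1, infinite. Analyticity forces $F\equiv1$, a contradiction. ∎

The next lemma bounds the oscillation of a tall tree. For $\delta\in(0,1)$, define
$$\theta_\delta=\limsup_{u\to\infty}\ \sup_{t\ge(1+\delta)u/\chi}D(A_t,u).$$

**Lemma 4.** *We have $\theta_\delta<1$. If $D(h)\to0$ as $h\to\infty$, then $\theta_\delta=0$.*

*Proof.* Fix $m,w>0$, and let $d=\max_{[m-w,m]}D$. By Lemma 3(iv), $d<1$.

Let $u>m$, $t\ge(1+\delta)u/\chi$ and $J=\lfloor(1+\delta/2)u/\chi\rfloor$. Then $t-J\ge\delta u/(2\chi)$. The error terms below tend to 0 as $u\to\infty$, uniformly in $t$.

Let $\tau$ be the first $j$ such that $S_j\ge u-m$. By Lemma 2(iv) and (v), the event
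$$\{\tau\le J\ \text{ and }\ u-S_\tau\in[m-w,m]\}$$
has probability at least $1-\omega(w)-o(1)$.

On this event, condition on $\tau=j$ and on $\psi_{t-1},\dots,\psi_{t-j}$. Then $A_t$ is an affine image, with slope $\pm e^{-S_j}$, of the independent variable $A_{t-j}$. Its conditional oscillation at scale $e^{-u}$ is therefore $D(A_{t-j},u-S_j)$.

By Lemma 2(iii), there are couplings with $\mathbb E|A_s-X|\to0$. Since $u-S_j\le m$, Lemma 3(iii) bounds the conditional oscillation by $d+o(1)$. Using the bound 1 outside the event, we obtain
$$\theta_\delta\le d+(1-d)\,\omega(w).$$
Choosing $w$ with $\omega(w)<1$ proves the first assertion. For the second, let $m\to\infty$ and then $w\to\infty$. ∎

We now come to the key lemma. When the first side tree is tall, its oscillation multiplies that of the main branch.

**Lemma 5.** *Fix $\delta\in(0,1)$ and put $t=\lceil(1+\delta)h/\chi\rceil$. As $h\to\infty$,*
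$$D(h)\le\mathbb E\big[D(h-\xi)\mathbf 1_{H(T)<t}\big]+q_t\,(\theta_\delta+o(1))\max_{[h/4,\,h/2]}D+O(e^{-ch}),\tag{5}$$
*where $\xi$ and $T$ belong to the same step.*

*Proof.* Let $F$ be in the unit ball of $\mathcal B_h$. All estimates below are uniform in $F$. We use (2), and split according to the height of the first side tree $T$.

On $\{H(T)<t\}$, we condition on the first step. Lemma 3(i) then gives the first term of (5).

From now on we work conditionally on $\{H(T)\ge t\}$, an event of probability $q_t$. After exchanging the arguments of $b$ if necessary, $X=b(A_t,X')$. The three objects $b,A_t,X'$ are independent, and $b$ has the form (1).

*Linearisation.* Put $j=\lfloor 2h/(3\chi)\rfloor$. Unfold $j$ steps in each argument:
$$A_t=\Psi(A_{t-j}),\qquad X'=\Phi(X'').$$
Here $\Psi=\psi_{t-1}\circ\dots\circ\psi_{t-j}$, the map $\Phi$ is a composition of $j$ ordinary steps, and $X''$ has law $\mu$. The objects $b,\Psi,\Phi,A_{t-j},X''$ are independent.

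Write $|\Psi'|=e^{-S}$, $|\Phi'|=e^{-S'}$, $a=\Psi(\frac12)$ and $x=\Phi(\frac12)$. Note that $a,x\in(0,1)$. Expanding (1) around $(a,x)$ gives
$$X=y\pm\sigma_2(x)e^{-S}A_{t-j}\pm\sigma_1(a)e^{-S'}X''+R,\qquad|R|\le e^{-S-S'},$$
where $y$ and the signs depend only on $b,\Psi,\Phi$. Set
$$u=h-S+\ln\sigma_2(x),\qquad u'=h-S'+\ln\sigma_1(a).$$
Lemma 3(i)–(iii) yields
$$\big|\mathbb E[F(X)\mid b,\Psi,\Phi]\big|\le D(A_{t-j},u)\,D(u')+e^{h+2-S-S'}.\tag{6}$$

*Control of the scales.* Put $\varepsilon=\delta/30$, and define the events
$$G=\big\{|S-\tfrac23h|\le\varepsilon h,\ \ |S'-\tfrac23h|\le\varepsilon h,\ \ \min(a,1-a)\ge e^{-\varepsilon h}\big\},$$
$$G'=\big\{\min(x,1-x)\ge e^{-\varepsilon h}\big\}.$$

By Lemma 2(iv), the first two conditions of $G$ fail with probability $O(e^{-ch})$. Suppose that the first holds and the third fails. Since $|A_t-a|\le e^{-S}$, we then have $\min(A_t,1-A_t)<2e^{-\varepsilon h}$. By Lemma 1, this has probability at most $Cq_t^{-1}e^{-c\varepsilon h}$. As $q_t^{-1}=O(h)$, we conclude that $\mathbb P(G^c)=O(e^{-ch})$.

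Also $\mathbb P(G')\to1$, because $x$ converges in distribution to $X$ and $\mu(\{0,1\})=0$.

On $G$, the last term of (6) is $O(e^{-h/4})$, and
$$u'\in\big[(\tfrac13-2\varepsilon)h,\ (\tfrac13+\varepsilon)h\big]\subset[h/4,\,h/2].$$
On $G\cap G'$, the number $u$ lies in the same interval. Consequently
$$t-j\ge(\tfrac13+\delta)h/\chi\ge(1+\delta)u/\chi,$$
and so $D(A_{t-j},u)\le\theta_\delta+o(1)$. On $G\setminus G'$ we bound this factor by 1, keeping the bound on $D(u')$. On $G^c$ we use $|F|\le1$.

Averaging (6) and multiplying by $q_t$ gives the last two terms of (5). ∎

## 5 Behaviour of the probability distribution

### 5.1 Absolute continuity

Informally, $X$ is determined to precision $e^{-h}$ by about $h/\chi$ steps. When $t$ of these steps remain, the side tree is tall enough with probability about $2/t$. The chance that this never happens is about $\prod_t(1-2/t)\approx h^{-2}$, which is summable over the scales. To make this rigorous we apply Lemma 5 twice.

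**Proposition 2.** *For a regular system and every $\gamma<2$, $D(h)=O(h^{-\gamma})$ as $h\to\infty$.*

*Proof.* We first show that the bound holds whenever, for some $\delta\in(0,1)$,
$$0<\gamma<\frac{2}{1+\delta}\,\big(1-4^\gamma\theta_\delta\big).\tag{7}$$

Suppose that $h^\gamma D(h)$ is unbounded. By continuity, there are arbitrarily large $h$ such that $K:=h^\gamma D(h)\ge1$ and
$$D(u)\le Ku^{-\gamma}\quad\text{for all }u\in[1,h].$$
For $0\le y\le\frac12$, we have $(1-y)^{-\gamma}\le1+\gamma y+Cy^2$. Moreover, $\mathbb P(\xi>h/2)=O(e^{-ch})$. The first term of (5) is therefore at most
$$Kh^{-\gamma}\Big(1-q_t+\frac{\gamma\chi}{h}+O(h^{-2})\Big)+O(e^{-ch}).$$
The second term is at most $Kh^{-\gamma}\,4^\gamma q_t(\theta_\delta+o(1))$. Dividing (5) by $Kh^{-\gamma}$, we get
$$q_t\big(1-4^\gamma\theta_\delta-o(1)\big)\le\frac{\gamma\chi}{h}+O(h^{-2}).$$
Since $q_t\sim2\chi/((1+\delta)h)$, this contradicts (7).

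By Lemma 4, $\theta_{1/2}<1$, so (7) holds for $\delta=\frac12$ and some small $\gamma>0$. Hence $D(h)\to0$. Lemma 4 now gives $\theta_\delta=0$ for every $\delta$. Therefore (7) holds for any $\gamma\in(0,2)$, provided that $\delta$ is small enough. ∎

*Proof of Theorem 1.* (i) Fix $\gamma\in(1,2)$. Let $\kappa$ be a real even Schwartz function whose Fourier transform equals 1 on $[-1,1]$ and vanishes outside $[-e,e]$. Put $\kappa_i(x)=e^i\kappa(e^ix)$ and $g_i=\kappa_i*\mu$.

If $f$ is real and $\|f\|_\infty\le1$, then $(\kappa_{i+1}-\kappa_i)*f$ lies in $\mathcal B_i$ and has norm at most $2\|\kappa\|_1$. By duality,
$$\|g_{i+1}-g_i\|_1\le2\|\kappa\|_1D(i)=O(i^{-\gamma}).$$
So $g_i$ converges in $L^1$ to a function $g$, with $\|g-g_i\|_1=O(i^{1-\gamma})$. Since $g_i\to\mu$ in the sense of distributions, $g$ is a density of $\mu$.

We also have $\|g_i'\|_1\le e^i\|\kappa'\|_1$, whence
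$$\|g(\cdot+s)-g\|_1=O(i^{1-\gamma}+se^i).$$
Taking $i=\lfloor\frac12\ln(1/s)\rfloor$ gives the stated estimate.

(ii) If $\lambda=\delta_\land$, then $X=0$. If $\lambda=\delta_\lor$, then $X=1$. Otherwise $\lambda$ charges a linear connective. A step with this connective, a leaf as side tree and a suitable side has a constant map. Such a step occurs almost surely, so $X=\phi_1\circ\dots\circ\phi_j(0)$ for some finite $j$. This number is a dyadic rational. ∎

### 5.2 Expressions with few solutions

In the rest of Section 5, $\lambda$ is the and/or system. We write $\mathrm{or}(x,y)=x+y-xy$, so that $\mathrm{or}(x,y)\ge\max(x,y)\ge\sqrt{xy}$.

*Proof of Theorem 2.* *Product decompositions.* Cut $T$ at the first node of each branch that is not labelled by $\land$. This gives $A=B_1\cdots B_N$, where the $B_i$ are independent of each other and of $N$. Each is a copy of a variable $B$, which equals $\frac12$ with probability $\frac23$ and $\mathrm{or}(A',A'')$ otherwise. Here $A'$ and $A''$ are independent copies of $A$.

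The generating function $U$ of $N$ satisfies $U=\frac34z+\frac14U^2$, so
$$U(z)=2-2\sqrt{1-3z/4}.$$

Similarly, follow the steps that define $X$ up to the first $\lor$. This gives $X=B_0B_1\cdots B_{N'}$, with all variables independent. Here $B_0$ is the $\mathrm{or}$ of independent copies of $A$ and $X$, and $N'$ has generating function
$$\frac1{2-U(z)}=\frac12\,(1-3z/4)^{-1/2}.$$
In particular,
$$\mathbb P(N=n)\sim\frac{(3/4)^n}{\sqrt\pi\,n^{3/2}},\qquad\mathbb P(N'=n)\sim\frac{(3/4)^n}{2\sqrt{\pi n}}.\tag{8}$$

*The exponent.* Let $M(s)=\mathbb EB^{-s}$ and $\alpha=\sup\{s:\mathbb EA^{-s}<\infty\}$. By Lemma 1, $\alpha>0$. By (8), the quantity $\mathbb EA^{-s}=\mathbb E[M(s)^N]$ is finite exactly when $M(s)\le\frac43$. Since $M(s)\ge\frac23\,2^s$, the number $\alpha$ is finite.

The inequality $\mathrm{or}(x,y)\ge\sqrt{xy}$ shows that $M$ is finite on $[0,2\alpha)$. It is continuous and strictly increasing there. Thus $\alpha$ is the unique positive solution of $M(\alpha)=\frac43$. As $\mathrm{or}(A',A'')$ has the law of $1-A'A''$, the binomial series turns this equation into (4).

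From (3) we get
$$m_1=\tfrac12,\qquad m_2=1-2^{-1/2}>0.2928,\qquad m_3>0.1893,\qquad m_4>0.1329.$$
At the point $\frac12$, the left-hand side of (4) therefore exceeds
$$2^{3/2}+1+\tfrac18+\tfrac38(0.2928)^2+\tfrac5{16}(0.1893)^2+\tfrac{35}{128}(0.1329)^2>4.001.$$
Hence $\alpha<\frac12$.

For $0<s<\alpha$, the bound $\mathrm{or}(x,y)\ge x$ gives $\mathbb EX^{-s}\le\mathbb EA^{-s}\,\mathbb E[M(s)^{N'}]<\infty$. The bound $\mathrm{or}(x,y)\ge\sqrt{xy}$ then gives $\mathbb EB_0^{-s}<\infty$ for all $s<2\alpha$.

*The tail.* Let $(V_n)$ be the random walk started at 0 whose increment has the law of $\ln(1/B)$, reweighted by $\frac34B^{-\alpha}$. The increments are positive and have an exponential moment. Their mean is
$$\bar m=\tfrac34\,\mathbb E[B^{-\alpha}\ln(1/B)].$$
Their law is non-arithmetic, since it charges both $\ln2$ and $\ln\frac43$.

Put $a_n=(4/3)^n\,\mathbb P(N'=n)$, and $z(v)=e^{\alpha v}\,\mathbb P(B_0<e^{-v})$ for $v\in\mathbb R$. A change of measure gives
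$$e^{\alpha u}\,\mathbb P(X<e^{-u})=\sum_{n\ge0}a_n\,\mathbb E\,z(u-V_n).$$
The function $z$ is continuous almost everywhere and is bounded by $Ce^{-c|v|}$. It is thus directly Riemann integrable. For such a function and such a walk, the key renewal theorem [6, XI] states that
$$\sum_{n\ge0}\mathbb E\,z(u-V_n)\ \longrightarrow\ \frac1{\bar m}\int_{\mathbb R}z=\frac{\mathbb EB_0^{-\alpha}}{\alpha\bar m}\qquad(u\to\infty).$$

Fix a small $\eta>0$. If $|n\bar m-u|>\eta u$, then $|n\bar m-u|\ge c(n+u)$. For these $n$, Chernoff's bound and the decay of $z$ give $\mathbb E\,z(u-V_n)\le Ce^{-c(n+u)}$. Since $(a_n)$ is bounded, they contribute $O(e^{-cu})$ to both sums.

For the other $n$ and for large $u$, (8) gives $a_n=(1+O(\eta))\,\frac12(\pi u/\bar m)^{-1/2}$. Letting $u\to\infty$ and then $\eta\to0$, we obtain
$$\mathbb P(X<e^{-u})\sim C_0\,u^{-1/2}e^{-\alpha u},\qquad C_0=\frac{\mathbb EB_0^{-\alpha}}{2\alpha\sqrt{\pi\bar m}}.\tag{9}$$
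As $\mu$ has no atom, this is the stated estimate. ∎

The last argument also applies to $A$, with $N$ in place of $N'$ and with $B_0=1$. It gives $\mathbb P(A<e^{-u})\sim Cu^{-3/2}e^{-\alpha u}$. In the and/or system, $e^{-\xi}$ has the law of $A$. So $\mathbb P(\xi>u)$ is comparable to $(1+u)^{-3/2}e^{-\alpha u}$ on $[0,\infty)$, and
$$\mathbb P(\xi>u+w\mid\xi>u)\le Ce^{-\alpha w}\qquad\text{for all }u,w\ge0.\tag{10}$$

### 5.3 Integrability of the density

We write $|E|$ for Lebesgue measure. For an interval $I$, we write $rI$ for the interval with the same centre and $r$ times the length. Self-similarity makes absolute continuity uniform over all scales, in the following sense.

**Lemma 6.** *In the and/or system, for each $\varepsilon>0$ there is $\eta>0$ with the following property. If $I$ is an interval with $0<|I|\le1$, and $E\subset I$ satisfies $|E|\le\eta|I|$, then $\mu(E)\le\varepsilon\,\mu(5I)$.*

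*Proof.* Each $\phi_j$ is a homothety of ratio $e^{-\xi_j}$. Its centre $c_j$ is uniform on $\{0,1\}$ and independent of $\xi_j$.

Let $\tau$ be the first $j$ such that $\xi_1+\dots+\xi_j>\ln(1/|I|)$, and let $W>0$ be the excess. With $Z=\phi_1\circ\dots\circ\phi_{\tau-1}(c_\tau)$, we have
$$X=Z+|I|\,e^{-W}(X'-c_\tau),$$
where $X'$ has law $\mu$ and is independent of $(Z,W,c_\tau)$. Hence $X\in E$ implies $Z\in3I$, which in turn implies $X\in5I$.

Condition on $\tau$, on the first $\tau-1$ steps and on $c_\tau$. This determines $Z$. By (10), the conditional probability that $W>w$ is at most $Ce^{-\alpha w}$. If $W\le w$, the event $X\in E$ confines $X'$ to a set of measure at most $\eta e^w$. Therefore
$$\mu(E)\le\mu(5I)\Big(Ce^{-\alpha w}+\sup_{|E'|\le\eta e^w}\mu(E')\Big).$$
Choose $w$ large. Then, using Theorem 1, choose $\eta$ small. ∎

*Proof of Theorem 3.* *Higher integrability.* We follow the level-set argument that goes back to Gehring [7]. Let $Q(y)=\int_{\{g>y\}}g$. Let $g^*(x)$ be the supremum of the averages of $g$ over the open intervals containing $x$.

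For $y\ge2$, consider the open set $\Omega=\{g^*>2y\}$. The weak maximal inequality on the line, applied to $g\mathbf 1_{g>y}$, gives
$$|\Omega|\le2Q(y)/y\le1.$$
If $I$ is a component of $\Omega$, its endpoints are not in $\Omega$. Hence $\mu(5I)\le10y|I|$.

Take $\eta$ from Lemma 6 with $\varepsilon=\frac1{40}$, and let $K=\max(2,10/\eta)$. Up to a null set, $E=\{g>Ky\}$ is contained in $\Omega$. For each component $I$,
$$|E\cap I|\le\frac{\mu(5I)}{Ky}\le\eta|I|.$$
Summing the conclusion of Lemma 6 over the components gives
$$Q(Ky)\le\tfrac1{40}\cdot10y\,|\Omega|\le\tfrac12Q(y).$$
Thus $Q(y)=O(y^{-c})$ for some $c>0$. For $1<p<1+c$, it follows that
$$\int g^p=(p-1)\int_0^\infty y^{p-2}Q(y)\,dy<\infty.$$

*Local properties.* The map of a step equals each of $x\mapsto x/2$ and $x\mapsto(1+x)/2$ with probability at least $\frac14$. Consequently, on every dyadic interval $I=[i2^{-j},(i+1)2^{-j}]\subset[0,1]$,
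$$g(x)\ge2^{-j}g(2^jx-i)\quad\text{almost everywhere.}\tag{11}$$
So the set $\{g>0\}$ occupies at least a fixed positive proportion of every dyadic interval. By the Lebesgue density theorem, it has full measure in $[0,1]$.

If $g\in L^p$ with $p>1$, Hölder's inequality gives $\mu([0,\varepsilon])\le\|g\|_p\,\varepsilon^{1-1/p}$. For $p>1/(1-\alpha)$, this contradicts Theorem 2. So $\int_0^1g^p=\infty$ for these $p$. By (11), the integral then diverges on every dyadic interval. ∎

## 6 Conclusion

For every regular system, Catalan expressions are satisfiable with probability tending to 1, and their proportion of solutions has an absolutely continuous limit law. This law depends neither on the speed at which $k_n$ tends to infinity nor on whether expressions are counted up to renaming. For all other distributions on binary connectives, the limit law is purely atomic.

Two questions are left open. For the and/or system, Theorem 3 places the supremum of the exponents $p$ with $g\in L^p$ in the interval $(1,1/(1-\alpha)]$. We do not know whether it equals $1/(1-\alpha)$. We also have not treated connectives of higher arity, for which one would first need a substitute for the moment bound of Lemma 1.

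## References

1. D. Achlioptas, A. Coja-Oghlan, M. Hahn-Klimroth, J. Lee, N. Müller, M. Penschuck, G. Zhou. The number of satisfying assignments of random 2-SAT formulas. *Random Structures Algorithms* 58 (2021).
2. R. P. Boas. *Entire Functions*. Academic Press, 1954.
3. N. Broutin, C. Mailler. And/or trees: a local limit point of view. arXiv:1510.06691.
4. B. Chauvin, P. Flajolet, D. Gardy, B. Gittenberger. And/or trees revisited. *Combin. Probab. Comput.* 13 (2004).
5. P. Erdős. On a family of symmetric Bernoulli convolutions. *Amer. J. Math.* 61 (1939).
6. W. Feller. *An Introduction to Probability Theory and Its Applications*, vol. II, 2nd ed. Wiley, 1971.
7. F. W. Gehring. The $L^p$-integrability of the partial derivatives of a quasiconformal mapping. *Acta Math.* 130 (1973).
8. J. Geiger. Elementary new proofs of classical limit theorems for Galton–Watson processes. *J. Appl. Probab.* 36 (1999).
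9. A. Genitrini, C. Mailler. Catalan satisfiability problem. arXiv:1304.5615.
10. A. Genitrini, C. Mailler. Generalised and quotient models for random and/or trees and application to satisfiability. arXiv:1507.08448.
11. H. Kesten. Subdiffusive behavior of random walk on a random cluster. *Ann. Inst. H. Poincaré Probab. Statist.* 22 (1986).
12. A. N. Kolmogorov. Zur Lösung einer biologischen Aufgabe. *Izv. NII Mat. Mekh. Tomsk. Univ.* 2 (1938).
13. S. Kittle. Absolutely continuous self-similar measures with exponential separation. *Ann. Sci. Éc. Norm. Supér.* 57 (2024).
14. S. Kittle, C. Kogler. On absolute continuity of inhomogeneous and contracting on average self-similar measures. arXiv:2409.18936.
15. J. Kozik. Subcritical pattern languages for and/or trees. *Fifth Colloquium on Mathematics and Computer Science*, DMTCS Proceedings, 2008.
16. H. Lefmann, P. Savický. Some typical properties of large and/or Boolean formulas. *Random Structures Algorithms* 10 (1997).
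17. J. B. Paris, A. Vencovská, G. M. Wilmers. A natural prior probability distribution derived from the propositional calculus. *Ann. Pure Appl. Logic* 70 (1994).
18. J. B. Paris, P. N. Watton, G. M. Wilmers. On the distribution of natural probability functions. *Proceedings of ISIPTA*, 1999.
19. P. P. Varjú. Absolute continuity of Bernoulli convolutions for algebraic parameters. *J. Amer. Math. Soc.* 32 (2019).

## Appendix A. Proofs of the auxiliary lemmas

*Proof of Lemma 1.* *Atoms.* Suppose that $\mu$ has atoms, and let $P$ be the finite set of those of largest mass. By (2),
$$\mu(\{x\})=\mathbb E\,\mu(\{\phi^{-1}(x)\}).$$
Hence $\phi^{-1}(P)\subset P$, and so $\phi(P)=P$, for every step of positive probability. These maps are strict contractions. So $P$ is a single point $x_0$, fixed by all of them.

The variable $A$ takes at least two values, namely $\frac12$ and one of $\frac14,\frac34$. For every $b$ charged by $\lambda$, the affine functions $b(\cdot,x_0)$ and $b(x_0,\cdot)$ are therefore identically equal to $x_0$. By (1), this forces $x_0\in\{0,1\}$. If $x_0=0$, every such $b$ is $\land$. If $x_0=1$, every such $b$ is $\lor$. Both cases contradict regularity.

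*Moments.* An and-type connective takes one of its two values, called *rare*, at exactly one input. Its other value can be forced by fixing the left argument alone.

Give the root of $T$ a target $i\in\{0,1\}$, and propagate targets downwards by the following rule.

- If the target of an internal node is rare for its connective, both children receive the targets given by the unique preimage.
- Otherwise, the left child receives the target that forces the desired value, and the right child is ignored.

Let $L_i$ be the number of nodes that receive a target. If all the leaves among them take their target values, the root takes the value $i$. Hence $A\ge2^{-L_1}$ and $1-A\ge2^{-L_0}$.

The targeted nodes form a two-type Galton–Watson process with at most two children per node. Its mean matrix $\mathsf M$ has row sums
$$r_i=\tfrac12\big(1+\lambda(i\text{ is rare})\big)\le1,\qquad r_0+r_1=\tfrac32.$$
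If both row sums are less than 1, the spectral radius of $\mathsf M$ is less than 1. Suppose instead that $r_1=1$, so that $r_0=\frac12$. Since $\lambda\ne\delta_\land$, a node of type 1 has a child of type 0 with positive probability. Both row sums of $\mathsf M^2$ are then less than 1, and so is the spectral radius. The case $r_0=1$ is symmetric.

Let $v=\sum_{j\ge0}\mathsf M^j\mathbf 1$, so that $\mathsf Mv=v-\mathbf 1$. Let $f=(f_0,f_1)$ be the vector of offspring generating functions, which are polynomials. For small $s>0$, coordinatewise,
$$e^{s/2}f(\mathbf 1+sv)=\mathbf 1+sv-\tfrac s2\mathbf 1+O(s^2)\le\mathbf 1+sv.$$
Induction on the number of generations gives $\mathbb Ee^{sL_i/2}\le1+sv_i$. This proves the moment bound. ∎

*Proof of Lemma 2.* (i) This is Kolmogorov's estimate [12]. We have $q_0=1$ and $q_{t+1}=q_t-q_t^2/2$. So $q_t\to0$, and
$$\frac1{q_{t+1}}-\frac1{q_t}=\frac1{2-q_t}\to\frac12 .$$

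(ii) This is the decomposition along the leftmost tall branch [8]. The event $H(T)\ge s+1$ splits into two disjoint cases.

- The left subtree has height at least $s$, and the right one is arbitrary. This has probability $\frac12q_s$.
- The left subtree has height less than $s$, and the right one has height at least $s$. This has probability $\frac12(1-q_s)q_s$.

Distinguish the left subtree in the first case and the right subtree in the second. The value of the distinguished subtree has the law of $A_s$, independently of everything else. The connective, the other subtree and its side have exactly the conditioned law that defines $\psi_s$.

(iii) For fixed $j$, the tuple $(\psi_{t-1},\dots,\psi_{t-j})$ converges in total variation to $(\phi_1,\dots,\phi_j)$ as $t\to\infty$. Moreover, $A_t$ lies within $e^{-S_j}$ of $\psi_{t-1}\circ\dots\circ\psi_{t-j}(0)$, and the analogous bound holds for $X$. Let $t\to\infty$ and then $j\to\infty$.

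(iv) The increments $\zeta_s=-\ln|\psi_s'|$ are independent, and the law of each is at most twice the law of $\xi$. They therefore have a uniformly bounded exponential moment. Since $q_s\to0$, we also have $\mathbb E\zeta_s\to\chi$. The assertion now follows from Chernoff's bound.

(v) With probability at least $\frac14$, the side tree of $\psi_s$ is a leaf on the right, in which case $\zeta_s=\ln2$. All increments are positive, and $2\ln2>1$. So the expected number of visits of $(S_j)$ to any interval of length 1 is at most 8.

An excess larger than $w$ requires, for some integer $i\ge0$, a visit to $[\ell-i-1,\ell-i)$ followed by an increment larger than $w+i$. We may thus take
$$\omega(w)=16\sum_{i\ge0}\mathbb P(\xi>w+i),$$
which tends to 0 because $\mathbb E\xi<\infty$. ∎

## Appendix B. Convergence of the proportion of solutions

*Proof of Proposition 1.* *The labels.* Group together the leaves that carry the same variable. A partition with $p\le k_n$ blocks has probability proportional to $k_n(k_n-1)\cdots(k_n-p+1)$ in model (G), and to $2^{-p}$ in model (E).

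For fixed $p<p'$, the Stirling numbers satisfy ${n\brace p}/{n\brace p'}\to0$. Since $k_n\to\infty$, the number of blocks tends to infinity in probability, in both models.

Condition on the partition induced on all the leaves but one, and suppose that it has $p$ blocks. The remaining leaf joins each block with the same probability, which is at most $1/p$. This has two consequences.

- (a) Any fixed number of prescribed leaves carry distinct variables, with probability tending to 1.
- (b) With probability tending to 1, some variable occurs an odd number of times.

Suppose that $\lambda$ charges only xor and $\leftrightarrow$. Then $X=\frac12$, and (b) shows that $X_n=\frac12$ with probability tending to 1. We exclude this case from now on.

*The tree.* Starting from the root, descend $j$ times into the larger subtree. At each move, record the connective, the subtree left behind and its side.

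Let $C_n$ be the number of binary plane trees with $n$ leaves. Prescribe the $j$ sides and the shapes of the $j$ side trees, with $m$ leaves in total. For $n>2m$, these data have probability $C_{n-m}/C_n$, which tends to $4^{-m}$. For one step, a given side and a given shape with $l$ leaves have probability $\frac12\cdot2^{-(2l-1)}=4^{-l}$. The recorded data therefore converge in total variation to $j$ independent steps.

*The value.* Given a step, feed independent fair bits to the leaves of its side tree. Let $\rho$ be the probability that the output of the connective then depends on its other argument. We have $|\phi'|\le\rho$. Any connective other than xor and $\leftrightarrow$ becomes constant when a suitable argument is suitably fixed, so $\mathbb E\rho<1$.

By (a), the leaves of the $j$ side trees carry distinct variables with probability tending to 1. On this event, replace the remaining large subtree by the constant 0. The new expression has proportion of solutions $\phi_1\circ\dots\circ\phi_j(0)$. It differs from the original expression on a proportion at most $\rho_1\cdots\rho_j$ of the assignments. Thus
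$$|X_n-\phi_1\circ\dots\circ\phi_j(0)|\le\rho_1\cdots\rho_j .$$
The same bound holds for $X$ and its own first $j$ steps. For independent steps, the right-hand side has mean $(\mathbb E\rho)^j$. Letting $n\to\infty$ and then $j\to\infty$ completes the proof. ∎
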